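# Sharp Limits on Efficient Age Minimization for Two Families of Highly Lossy Networks under General Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how stale a destination's latest update is. Under general interference constraints, Talak, Karaman, and Modiano showed that a stationary policy has average age at most twice the optimum. We determine how far a polynomial-time policy can improve on this factor for two families of networks with active sources, in the limit of small success probabilities. The first family consists of all networks on which the stationary policy loses nearly the full factor of two. For these, we give a policy whose ratio tends to $2G\approx1.1927$, where $G$ is the Euler–Gompertz constant. The second family consists of networks whose links form large interchangeable classes. For these, a convex program combined with oldest-first service attains a ratio given by a one-class variational problem, which in the limit lies between $2G$ and $2\ln2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both guarantees are asymptotically the best possible. We also prove that, for every fixed rational success probability, approximating the optimal average age within any constant factor below $2G$ is NP-hard.

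## I. Introduction

Monitoring and control systems depend on recent information, and AoI, the time since the newest delivered update was generated, is the standard measure of recency [2]. In a wireless network, interference and channel errors both make age hard to control.

Talak, Karaman, and Modiano [1] studied this problem for an arbitrary collection of feasible activation sets. They showed that the optimal peak age $A^{p*}$ is the value of a convex program, whose solution defines a stationary policy $\pi_C$. For average age, they proved
$$A^{p*}/2\le A^{\mathrm{ave}*}\le A^{\mathrm{ave}}(\pi_C)=A^{p*}.$$
This leaves open how much of the factor of two an efficient scheduler can recover. We answer this question for two families of networks when the success probabilities are small. This regime is the slotted counterpart of preemptive exponential service.

We first consider the networks on which $\pi_C$ does worst, those with $A^{\mathrm{ave}*}\approx A^{p*}/2$. Such a network has a schedule with nearly periodic deliveries, although that schedule may be hard to find. Because it absorbs random numbers of retransmissions, its existence shows that the network can carry independently fluctuating demands. We use these fluctuations to favor stale links. The resulting policy has average age about $G\,A^{p*}$ or less, where
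$$S(a)=\exp(1-\mathrm e^{a}),\qquad G=\int_0^\infty S(a)\,da=0.5963\ldots$$
Its normalized ages have, asymptotically, at most the Gompertz tail $S$. Neither the constant nor any point of this tail can be improved efficiently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The error terms do not depend on the number of links, the weights, or the interference structure.

We then drop the assumption on $A^{\mathrm{ave}*}$ and consider large classes of interchangeable links, with arbitrary interference between any number of classes. Here we separate the problem into a stationary choice of how many links each class activates and an oldest-first choice within each class. For success probability $\gamma$, the worst-case ratio of this policy is within a factor $1/(1-\gamma/2)$ of the best efficient ratio, up to a term that vanishes with the class size.

The first result is a limit theorem, and its proved rate of convergence is slow. We do not determine the best ratio outside these two families.

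### A. Literature Survey

The published guarantees that we know of for general interference are all at least two. They include the factor four for an age-based policy [4] and the recent bounds for networks with several access points [5]. More is known under special constraints. Oldest-first service is optimal in symmetric broadcast networks [3]. Whittle's index policy is asymptotically optimal under a cardinality constraint [6]. Error-free broadcast on a fixed number of channels has an approximation scheme [7]. Perpetual scheduling over set systems is studied in [8], without errors and for a worst-case objective.

We use max-weight scheduling of queues [9], and we treat the number of attempts until success as a hidden job size, as in online matching with stochastic rewards [10]. The constant $G$ appears as a competitive ratio for that problem in [11]. Our rank recursion resembles posterior matching [12]. The hardness proof adapts Feige's reduction for coverage [13], in the form used for concave coverage in [14], to sequential service with feedback.

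### B. Organization

Section II describes the model. Sections III and IV give the policies for the two families. Section V gives the matching lower bounds, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

We use the active source model of [1]. The network has a finite set of links $E$ and a collection $\mathcal A$ of feasible activation sets, which contains all singletons and is closed under taking subsets. Link $e$ has weight $w_e>0$. Each attempt on $e$ succeeds independently with probability $\gamma_e>0$. We write $\beta_e=1-\gamma_e$ and $b_e=-\ln\beta_e$.

The age starts at $A_e(0)=1$. If $e$ delivers in slot $t$, then $A_e(t+1)=1$. Otherwise $A_e(t+1)=A_e(t)+1$.

Throughout, $C$ denotes an absolute constant that may change from line to line. We drop the subscript $e$ when one link is under discussion.

### A. Scheduling Policies

A policy picks a set in $\mathcal A$ in each slot, using past outcomes and private randomness. We measure age in expectation:
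$$A_H(\pi)=\frac1H\sum_{t<H}\sum_e w_e\,\mathbb E A_e(t),\qquad A^{\mathrm{ave}}(\pi)=\limsup_{H\to\infty}A_H(\pi).$$
The infimum of $A^{\mathrm{ave}}(\pi)$ over all policies is $A^{\mathrm{ave}*}$.

Let $\mathcal F$ be the convex hull of the incidence vectors of the sets in $\mathcal A$. The optimal peak age [1] is
$$A^{p*}=\min_{x\in\mathcal F}\sum_e\frac{w_e}{\gamma_ex_e}.\tag{1}$$
Let $f$ be the minimizer. The policy $\pi_C$ draws a set with marginals $f$ independently in each slot. Put
$$\lambda_e=\gamma_ef_e,\qquad \nu_e=\frac{w_e}{\lambda_eA^{p*}}.$$
Then $\sum_e\nu_e=1$, and the first-order condition for (1) is
$$\sum_e\nu_ex_e/f_e\le1\quad\text{for all }x\in\mathcal F.\tag{2}$$

The *slack* of the network is $\delta=2A^{\mathrm{ave}*}/A^{p*}-1$. It lies in $[0,1]$, and the ratio of $\pi_C$ is exactly $2/(1+\delta)$. The *normalized age tail* of a policy is
$$P_H(a)=\sum_e\nu_e\,\frac1H\sum_{t<H}\mathbb P[\lambda_eA_e(t)>a].$$
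Its integral over $a\ge0$ is $A_H/A^{p*}$.

### B. Efficient Policies

**Definition 1.** A policy is *efficient* if it takes polynomial time per slot when $\mathcal A$ is listed in the input. It *attains* a bound on $A_H$ or $P_H$ if the bound holds for all $H$ beyond a fixed polynomial in the input size and $1/\min_e\lambda_e$.

The condition on $H$ excludes policies that spend an exponentially long transient on exhaustive search. We describe our policies in exact real arithmetic. Each solves one convex program over $\mathcal F$ in advance. In each slot it then needs only sampling, elementary operations, and at most one maximum weight set of $\mathcal A$.

## III. Minimizing Age in Networks with Small Slack

The policy is motivated as follows. A periodic schedule gives each link a geometric number of attempts per period. For small $\gamma_e$, this suggests that the network can serve the links at rates $f_er_e$, where the $r_e$ are independent unit exponentials. Suppose that a link of normalized age $a$ requests $r=\mathrm e^a-1$. Its stationary age tail is then $S$, and under this tail $r$ is a unit exponential. The requests therefore have exactly the distribution that the network should be able to carry.

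### A. The Gompertz Policy $\pi_G$

Fix a power of two $\varepsilon\le1/4$, let $\eta=\varepsilon^3$, and assume that $\gamma_e\le\eta^{16}$ for all $e$. Let $U_e$ be the power of two with $\eta/2<\lambda_eU_e\le\eta$, and set
$$L_e=\eta^{-5}U_e,\qquad V_e=\eta^{11}U_e.$$
Note that $V_e\ge\eta^{-4}/2$. The aligned dyadic intervals of lengths $L_e$, $U_e$, and $V_e$ are the *blocks*, *frames*, and *cells* of link $e$. Cells are used only in the analysis. Let $L_{\max}=\max_eL_e$, and define
$$\theta_e=(1-\varepsilon)\lambda_eU_e,\qquad \varphi_e(q)=\exp\!\big(1-\mathrm e^{\theta_e}(1-\ln q)\big),\qquad c_e=\frac{\nu_e}{U_ef_e^2}.$$

> **Gompertz policy.** Each link keeps a rank $q_e\in(0,1)$ and a backlog $Q_e$.
>
> 1. At the start of each of its blocks, link $e$ draws $q_e$ uniformly.
> 2. At the start of each of its frames, it sets $Q_e=0$, $k_e=1+\lfloor-\ln q_e/b_e\rfloor$, and $n_e=\lfloor\theta_e(k_e-1)\rfloor$.
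> 3. Each slot is independently a *backup slot* with probability $\varepsilon$. In a backup slot, follow $\pi_C$ and put $x=0$. In any other slot, activate a set that maximizes $\sum c_eQ_e$ and contains only links with $Q_e>0$, and let $x$ be its incidence vector. In both cases, add $(1-\varepsilon)\lambda_ek_e-x_e$ to $Q_e$.
> 4. At the end of its frame, link $e$ examines its first $n_e$ attempts outside backup slots. If there were fewer, it simulates the missing ones. It also tosses a coin with success probability $1-\varphi_e'(q_e)/\beta_e^{n_e}$. If any of these trials succeeds, it declares a *virtual delivery* and redraws $q_e$ uniformly from $(\varphi_e(1),1)$. Otherwise it replaces $q_e$ by $\varphi_e(q_e)$.

The coin is well defined, since with $r=-\ln q$ we have
$$-\ln\varphi'(q)=(\mathrm e^\theta-1-\theta)(1+r)+\theta r,\qquad 0\le\theta r-nb\le2b.\tag{3}$$

> **Theorem 1.** Suppose that $\delta\le\varepsilon^{144}$ and that $\gamma_e\le\varepsilon^{48}$ for all $e$. Then, for every $H\ge\varepsilon^{-13}/\min_e\lambda_e$,
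> $$A_H(\pi_G)\le(G+C\varepsilon)A^{p*}\le2(G+C\varepsilon)A^{\mathrm{ave}*},$$
> and $P_H(a)\le S(a)+C\varepsilon$ for all $a\ge0$.

### B. Performance of $\pi_G$

The proof uses three lemmas, each under the hypotheses of Theorem 1. The first describes the ranks.

> **Lemma 1.** The rank processes are independent across links and across blocks. At every time, $q_e$ is uniform and $k_e$ is geometric with mean $1/\gamma_e$. Any $j$ consecutive frames of one block contain no virtual delivery with probability $S(j\theta_e)$.

*Proof.* For each link and frame, draw in advance a Bernoulli sequence that supplies the outcomes of the non-backup attempts, followed by those of the simulated attempts. The rank update reads the first $n_e$ entries, whatever the scheduler does. This gives the independence.

A frame has no virtual delivery with probability $\varphi'(q)$. The map $\varphi$ carries the measure $\varphi'(q)\,dq$ on $(0,s)$ to Lebesgue measure on $(0,\varphi(s))$. For $s=1$, the redraw fills the remaining interval, so the uniform law is preserved. Hence $\mathbb P[k>j]=\beta^j$. Iterating, and using $\varphi(S(a))=S(a+\theta)$, gives the last claim. ∎

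The second lemma is the main step. It converts small slack into a rule for serving random demands. Service to a slow link may depend strongly on the demands of faster links, and part 3 bounds this dependence over all time scales at once.

Let $K=(K_e)$ have independent geometric coordinates with means $1/\gamma_e$. For a power of two $d\ge1$, let $\mathcal G_d$ be the $\sigma$-field generated by $\{K_e:U_e\ge d\}$.

> **Lemma 2.** There is a map $y:\mathbb N^E\to\mathcal F$ with the following properties. Write
> $$\bar y_e=\mathbb E[y_e(K)\mid\mathcal G_{V_e}],\qquad \Delta_{e,d}=\mathbb E[y_e(K)\mid\mathcal G_d]-\mathbb E[y_e(K)\mid\mathcal G_{2d}].$$
>
> 1. $\bar y_e\le\lambda_eK_e$.
> 2. The numbers $\xi_e=1-\mathbb Ey_e(K)/f_e\ge0$ satisfy $\sum_e\nu_e\xi_e\le C\eta^4$.
> 3. $\sum_{d<V_e}d\,\mathbb E\Delta_{e,d}^2\le50\,V_ef_e^2$, where $d$ runs over powers of two.

*Proof.* See Appendix A. ∎

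The policy never computes $y$. Its existence is enough to keep the backlogs small.

> **Lemma 3.** Let $H$ be a multiple of $L_{\max}$. Let $\hat Q_e$ be the backlog at the end of a uniformly chosen frame of $e$ in $[0,H)$. Then
> $$\sum_e\nu_e\,\mathbb E\big[(\hat Q_e/(U_ef_e))^2\big]\le C\eta^2.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Since $H\ge L_{\max}/\varepsilon$, rounding $H$ up to a multiple of $L_{\max}$ costs a factor of at most $1+\varepsilon$. We therefore assume that $H$ is such a multiple.

Call a frame *false* if a simulated attempt or the coin succeeds in it. By (3), a uniformly chosen frame of $e$ is false with probability at most
$$\gamma\,\mathbb E\hat Q^++2\theta^2+2b.$$
Write this bound as $\lambda_eU_eF_e$. Lemma 3 and the Cauchy–Schwarz inequality give $\sum_e\nu_eF_e\le C\eta$.

A virtual delivery in a frame that is not false is a real delivery. The window $[t-h,t)$ contains at least $h/U-2$ full frames, and it lies within one block for all but a fraction $h/L$ of the times $t$. Each frame lies in at most $h$ such windows. Using Lemma 1 and $|S'|\le1$, we obtain
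$$\frac1H\sum_{t<H}\mathbb P[A_e(t)>h]\le S((1-\varepsilon)\lambda h)+2\eta+\lambda hF_e+h/L.$$
Take $h=\lfloor a/\lambda_e\rfloor$ and sum with weights $\nu_e$. For $a\le1/\varepsilon$, this gives
$$P_H(a)\le S((1-\varepsilon)a)+C\varepsilon^2.\tag{4}$$
The tail bound follows from (4) and the monotonicity of $P_H$.

Whatever the past, backup slots give link $e$ a delivery with probability $\varepsilon\lambda_e$ in every slot. Hence
$$\mathbb P[A_e(t+j)>h+j]\le(1-\varepsilon\lambda_e)^j\,\mathbb P[A_e(t)>h].$$
We apply this with $h=\lfloor1/(\varepsilon\lambda_e)\rfloor$, sum over $j$, and use (4):
$$\frac{A_H}{A^{p*}}\le\int_0^{1/\varepsilon}P_H(a)\,da+\frac{P_H(1/\varepsilon)}{\varepsilon}\le G+C\varepsilon.\qquad∎$$

## IV. Minimizing Age with Large Classes of Links

We now allow any slack. Suppose that $E$ is partitioned into *classes*. Class $c$ has $M_c$ links, each with weight $w_c$ and success probability $\gamma_c$, and $\mathcal A$ is invariant under permutations within each class. Number the links of class $c$ as $(c,1),\dots,(c,M_c)$, and consider the convex program
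$$\min_{x\in\mathcal F}\ \sum_c\frac{w_c}{\gamma_c}\sum_{i=1}^{M_c}\frac{i}{x_{c,1}+\dots+x_{c,i}}.\tag{5}$$
When every class is a single link, this is (1).

> **Oldest-first policy $\pi_O$.** In each slot, independently draw a feasible set whose marginals solve (5). In each class, replace the drawn links by the same number of oldest links.

### A. The One-Class Problem

Fix $\gamma$, with $\beta=1-\gamma$ and $b=-\ln\beta$. A *profile* is a nonzero sequence $u\in[0,1]^T$, extended periodically. It specifies the fraction of a large class that may transmit in each slot. Define
$$\Phi_v(s)=s-\gamma\min(s,v),\qquad s_{i,0}=1,\qquad s_{i,n+1}=\Phi_{u_{i+n}}(s_{i,n}).$$
Thus $s_{i,n}$ is the fraction of the class with no delivery in the $n$ slots starting at $i$. The map $\Phi_v(s)$ is nonincreasing in $v$. As a function of $s$, it is nondecreasing, convex, and 1-Lipschitz. Put
$$\alpha(u)=\frac1T\sum_{i<T}\sum_{n\ge0}s_{i,n},\qquad g_u(s)=\frac1T\sum_{i<T}\min(s,u_i),\qquad \rho(u)=\int_0^1\frac{s\,ds}{\gamma g_u(s)}.$$
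Here $\alpha(u)$ is the fluid age under $u$. If $\sigma_u$ solves $\sigma'=-\gamma g_u(\sigma)$ with $\sigma(0)=1$, then $\rho(u)=\int_0^\infty\sigma_u$. So $\rho(u)$ is the fluid age when the order of the entries is averaged out. Let
$$\kappa(\gamma)=\sup_u\rho(u)/\alpha(u).$$

> **Lemma 4.** For every $\gamma\in(0,1]$, we have $2G\le\kappa(\gamma)\le\min\{2,\ (b/\gamma)\,2\ln2\}$.

*Proof.* For the lower bound, take the *burst profile* $u=(1,\beta,\dots,\beta^{J-1},0,\dots,0)$ of length $T$. Each full burst multiplies $s$ by $\beta^J$, so
$$\alpha(u)\le \frac T2+J+\frac{T\beta^J}{1-\beta^J},\qquad \gamma Tg_u(1)=1-\beta^J.\tag{6}$$
We also have $\gamma\sum_{j\ge0}\min(s,\beta^j)\le s(1-\ln s)$. Indeed, the left side equals $s(1+\gamma j)$ at $s=\beta^j$ and is linear between these points, while the right side is concave. Since $S'=-S(1-\ln S)$, it follows that
$$\sigma_u(aT)\ge S(a),\qquad \rho(u)\ge GT.\tag{7}$$
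Letting $T\to\infty$ and then $J\to\infty$ gives $\kappa\ge2G$.

For the upper bounds, let $u$ be any profile, and let $\bar s_n$ be the mean of $s_{i,n}$ over $i$. Since $\bar s_n\ge1-n\gamma g_u(1)$ and $g_u(s)\ge sg_u(1)$, we have $\rho\le1/(\gamma g_u(1))\le2\alpha$.

Next, let $\gamma<1$, fix $v\in(0,1]$, and put $\Psi(s)=\int_s^1\min(1,v/x)\,dx$. A step with entry $u_i$ increases $\Psi$ by at most $\min(\gamma u_i,bv)\le b\min(u_i,v)$. As $\Psi$ is convex, $\Psi(\bar s_n)\le nb\,g_u(v)$. Therefore
$$\alpha=\int_0^1\#\{n\ge0:\bar s_n>x\}\,dx\ge\frac{\int_0^1\Psi}{b\,g_u(v)}=\frac{v-v^2/2}{b\,g_u(v)}.$$
Thus $v/g_u(v)\le b\alpha/(1-v/2)$. Integrating over $v$ completes the proof. ∎

### B. Performance of $\pi_O$

> **Theorem 2.** Let $0<\varepsilon<1$. If every class has at least $\varepsilon^{-6}$ links, then for every $H$,
> $$A_H(\pi_O)\le\Big(\max_c\frac{\kappa(\gamma_c)}{1-\gamma_c/2}+C\varepsilon\Big)A^{\mathrm{ave}*}.$$

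*Proof.* We bound the age of $\pi_O$ in terms of (5), and then compare (5) with an arbitrary policy by treating that policy's activation counts as profiles. See Appendix C. ∎

## V. Performance Bounds for Efficient Policies

Both lower bounds come from one reduction. It builds a network in which every class can follow a given profile, but only if a formula is satisfiable.

> **Lemma 5.** Fix a rational $\gamma\in(0,1]$, a profile $u$ with some entry equal to $1$, and constants $\varepsilon,a_0,M_0>0$. From a 3SAT formula one can construct, in polynomial time, a network and numbers $\tau,\lambda$. The network has equal weights summing to one, success probability $\gamma$, classes of size at least $M_0$, and an explicitly listed $\mathcal A$. The integer $\tau$ is polynomially bounded, and $|\lambda\tau-\gamma g_u(1)|\le\varepsilon$.
>
> 1. If the formula is satisfiable, then $\lambda_e=\lambda$ for all $e$, and $A^{\mathrm{ave}*}\le(\alpha(u)+\varepsilon)\tau$.
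> 2. Otherwise, for every policy, every $t$, and every integer $0\le h\le\min(t,a_0\tau)$,
> $$\frac1{|E|}\sum_e\mathbb P[A_e(t)>h]\ge\sigma_u(h/\tau)-\varepsilon.$$

*Proof.* See Appendix D. ∎

> **Theorem 3.** Fix a rational $\gamma\in(0,1]$ and constants $\varepsilon,\delta_0,M_0>0$. Consider networks with equal weights, success probability $\gamma$, and classes of size at least $M_0$.
>
> 1. It is NP-hard to approximate $A^{\mathrm{ave}*}$ within a factor $\kappa(\gamma)-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy attains $A_H\le(\kappa(\gamma)-\varepsilon)A^{\mathrm{ave}*}$ on all these networks.
> 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy attains $A_H\le(2G-\varepsilon)A^{\mathrm{ave}*}$ on all those with $\delta\le\delta_0$. The same holds for the bound $P_H(a)\le S(a)-\varepsilon$, for each fixed $a>0$.

*Proof.* For part 1, choose $u$ with $\rho(u)/\alpha(u)$ close to $\kappa(\gamma)$. Repeat it many times and replace one entry by $1$. This does not increase $\alpha$, and it multiplies $g_u$ by a factor arbitrarily close to one.

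Apply Lemma 5 with $a_0$ large and an error much smaller than $1/a_0$. For an unsatisfiable formula, summing over $h$ gives $A_H\ge(\rho(u)-\varepsilon')\tau$ for every policy, once $H/\tau$ exceeds a constant. Here $\varepsilon'>0$ is arbitrary. Comparison with the satisfiable case proves NP-hardness.

An efficient policy with the stated guarantee can be simulated over a polynomial horizon. Ages are then polynomially bounded, so polynomially many runs estimate $A_H$ well enough to decide satisfiability with bounded error.

For part 2, use the burst profile with $1\ll J\ll T$. By (6), $\lambda\tau T$ can be made arbitrarily close to one. In the satisfiable case, $A^{p*}=1/\lambda$ and $A^{\mathrm{ave}*}\le(1/2+\varepsilon')/\lambda$, so $\delta\le\delta_0$ for small $\varepsilon'$. In the unsatisfiable case, (7) shows that every policy has $A_H\ge(G-\varepsilon')/\lambda$. It also shows that, on average, a fraction at least $S(a)-\varepsilon'$ of the links have age above $a/\lambda$. The same simulation argument applies. ∎

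Table I summarizes the results.

**Table I.** Worst-case ratios of efficient policies. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Networks | Achieved | Lower bound |
|---|---|---|
| All | $2$, by $\pi_C$ [1] | $2G$, for each fixed $\gamma$ |
| $\delta\to0$, $\max_e\gamma_e\to0$ | $2G\approx1.193$, by $\pi_G$ | $2G$ |
| Class sizes $\to\infty$, common $\gamma$ | $\kappa(\gamma)/(1-\gamma/2)$, by $\pi_O$ | $\kappa(\gamma)$ |

By Lemma 4, the achieved ratio in the last row is below $1.72$ at $\gamma=0.2$, below $1.54$ at $\gamma=0.1$, and below $1.41$ at $\gamma=0.01$.

## VI. Conclusion

We studied how much of the factor of two in [1] can be recovered efficiently when success probabilities are small. On the networks where that factor is nearly attained, the best limiting ratio is twice the Euler–Gompertz constant, and the best age tail that can be guaranteed is the Gompertz tail. For large classes of links, stationary activation counts with oldest-first service are asymptotically the best efficient design in the worst case. The value of $\kappa(\gamma)$, and the best ratio for networks with arbitrary slack and small classes, remain open.

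## Appendix

### A. Proof of Lemma 2

**A nearly periodic run.** Since $\delta\le\eta^{48}$, some policy $\pi^*$ has $2A^{\mathrm{ave}}(\pi^*)\le(1+2\eta^{48})A^{p*}$. Let $H$ be a large multiple of $L_{\max}$. Run $\pi^*$ for $H'=H+L_{\max}$ slots, starting at time $-\omega$, where $\omega$ is independent and uniform on $\{0,\dots,L_{\max}-1\}$.

For link $e$, cut the run just after each delivery. Call the resulting intervals *gaps*, and let $X_i$ be their lengths. The ages in a gap sum to at least $X_i^2/2$, and the number of gaps is at most one more than the number of deliveries. Let $\bar A_e$ and $\bar x_e$ be the expected average age and activation frequency over the run. Expanding the square gives
$$\delta_e:=\frac{\mathbb E\sum_i(\lambda_eX_i-1)^2}{\lambda_eH'}\le2\lambda_e\bar A_e-2+\frac{\bar x_e}{f_e}+\frac1{\lambda_eH'}.$$
By (2), for large $H$,
$$\sum_e\nu_e\delta_e\le3\eta^{48}.\tag{8}$$
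The same calculation for an arbitrary policy confirms that $\delta\ge0$ when age is measured in expectation.

**Definition of $y$.** For each link and each frame in $[0,H)$, draw in advance an infinite Bernoulli sequence that gives the outcomes of the attempts in that frame. Let $K_e(t)$ be the index of the first success in the sequence for the frame containing $t$. Each vector $K(t)$ has the law of $K$.

Fix $e$, and let $\ell=\lambda L\in(\eta^{-4}/2,\eta^{-4}]$. For a block starting at $t_0$, put $s=t_0-A_e(t_0)$ if $A_e(t_0)\le2/\lambda$, and put $s=t_0-1$ otherwise. The slots
$$s+\lfloor j/\lambda\rfloor,\qquad j=3,\dots,\lfloor\ell\rfloor-1,$$
lie in distinct cells of the block. Call these cells *planned*. They are known at time $t_0$, and they form a fixed fraction $p=(\lfloor\ell\rfloor-3)V/L\le\lambda V$ of the cells.

An attempt on $e$ is *counted* if it lies in a planned cell and $e$ has not yet delivered in the current frame. A cell contains at most $K_e$ counted attempts on $e$. Let $z(t)$ be the incidence vector of the counted attempts in slot $t$. With $\mathsf t$ independent and uniform on $[0,H)$, define
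$$y(k)=\mathbb E[z(\mathsf t)\mid K(\mathsf t)=k]\in\mathcal F.$$

**Part 1.** Let $J$ be the cell of $e$ containing $\mathsf t$. We claim that
$$\{J\text{ is planned}\}\text{ has probability }p\text{ and is independent of }(K(t))_{t\in J},\tag{9}$$
where the array is indexed by position within the cell.

To see this, fix a block. Condition on the history before it and on the values of $K_{e'}$ in the block for all links with $U_{e'}\ge L$. This determines the planned cells. All other entries of the array belong to frames inside the block, so they are independent of the conditioning. The array therefore has the same conditional law in every cell of the block, which proves (9).

Any $\mathcal G_V$-measurable function $\psi\ge0$ of $K(t)$ is constant on cells. By (9),
$$\mathbb E[y_e\psi]=\mathbb E[z_e(\mathsf t)\psi]\le(p/V)\,\mathbb E[K_e\psi]\le\lambda\,\mathbb E[K_e\psi].$$
Since $K_e$ is $\mathcal G_V$-measurable, part 1 follows.

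**Part 2.** Let $\zeta=\eta^{20}$. Call a gap *regular* if $|\lambda X-1|\le\zeta$, and call a block *good* if it meets only regular gaps. The blocks that meet a given irregular gap have total length at most
$$X+2L\le\frac{(2+2\ell)(\lambda X-1)^2}{\lambda\zeta^2}.$$
So the expected fraction of blocks that are not good is at most $C\eta^{-44}\delta_e$.

Consider a good block and an index $3\le j\le\lfloor\ell\rfloor-1$. Adding up regular gaps shows that the $j$th delivery after $s$ lies in the block, within $\ell\zeta/\lambda+1$ slots of $s+\lfloor j/\lambda\rfloor$. It is the first delivery in its frame, because a regular gap is longer than $U$. It is therefore counted unless it lies within that distance of a cell boundary.

There are at most $2\lambda H'$ regular gaps. Because of the random offset $\omega$, each ends this close to a cell boundary with probability at most $(2\ell\zeta/\lambda+4)/V\le C\eta^4$. The expected number of counted deliveries is thus at least
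$$\lambda H\,(1-C\eta^4-C\eta^{-44}\delta_e).$$
Whether an attempt is counted is decided before its outcome is seen, so this expectation equals $\gamma H\,\mathbb Ey_e$. Part 2 now follows from (8).

**Part 3.** Fix a cell. Its dyadic subintervals form a binary tree. To a node $I$ of length $d<V$, attach the values on $I$ of all $K_{e'}$ with $U_{e'}=d$. Attach the values of the remaining links to the root. Different nodes then carry independent variables.

For a node $I$ of length $d<V$, let $D_I=d\,\Delta_{e,d}(K(t))$, for any $t\in I$. This depends only on the variables at $I$ and its ancestors, and it has mean zero given those of its ancestors. Hence the partial sums of the $D_I$ form a martingale in any order that visits ancestors first. The total sum $Z$ satisfies
$$\|Z\|_2^2=V\sum_{d<V}d\,\mathbb E\Delta_{e,d}^2.$$

Let $W(t)=\sum_{I\ni t}D_I$. Let $Z^{\to}(t)$ and $Z^{\leftarrow}(t)$ be the partial sums up to and including leaf $t$, in left-to-right and right-to-left depth-first order. A node containing $t$ appears in both sums, and every other node appears in exactly one. Therefore
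$$W(t)=Z^{\to}(t)+Z^{\leftarrow}(t)-Z.$$
Doob's inequality gives $\|\max_t|W(t)|\|_2\le5\|Z\|_2$.

We have $\mathbb E[y_e\Delta_{e,d}]=\mathbb E\Delta_{e,d}^2$ and $\|K_e\|_2\le\sqrt2/\gamma$. Together with (9), these give
$$\frac{\|Z\|_2^2}{V}=\mathbb E[z_e(\mathsf t)W(\mathsf t)]\le\frac pV\,\mathbb E\big[K_e\max_t|W(t)|\big]\le5\sqrt2\,f\,\|Z\|_2.$$
Hence $\|Z\|_2^2\le50V^2f^2$, which is part 3. ∎

### B. Proof of Lemma 3

Evaluate $y$, $\bar y$, and $\Delta$ at the policy's vector $k(t)$, which has the law of $K$ by Lemma 1. Let $a_e(t)=(1-\varepsilon)\lambda_ek_e(t)$. Since $y\in\mathcal F$, the max-weight rule gives, in every slot,
$$\mathbb E\sum_ec_eQ_ex_e\ge(1-\varepsilon)\,\mathbb E\sum_ec_eQ_ey_e.$$
Let $\hat Q_{e,I}$ be the backlog at the end of frame $I$. Summing the increments of $c_eQ_e^2$ yields
$$\sum_{e,I}c_e\mathbb E\hat Q_{e,I}^2\le\sum_{e,I}c_e\,\mathbb E\Big[2\Big|\sum_{t\in I}Q_e(\lambda_ek_e-y_e)\Big|+\sum_{t\in I}(a_e-x_e)^2\Big].\tag{10}$$

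Fix $e$ and $I$, and let $m=Uf\ge\eta^{-15}/2$. Since $Q>-1$, the frame contains at most $\lambda Uk+1$ non-backup attempts. So the last sum in (10) has mean at most $4m$. Also, the total variation of $Q$ over the frame is at most $R=2\lambda Uk+1$, and $\|R\|_2\le4m$. Summation by parts and part 1 of Lemma 2 give
$$\Big|\sum_{t\in I}Q(\lambda k-y)\Big|\le R\sum_{t\in I}(\lambda k-\bar y)+R\max_s\Big|\sum_{t\in I,\,t>s}(y-\bar y)\Big|.\tag{11}$$

For the first term, $0\le\lambda k-\bar y\le\lambda k$ and $\mathbb E[\lambda k-\bar y]=f\xi$. By Cauchy–Schwarz, this term has mean at most
$$U\sqrt{\mathbb E[R^2\lambda k]\,f\xi}\le Cm^2\sqrt\xi.$$

For the second term, we claim that $\Delta_{e,d}(k(t))$ and $\Delta_{e,d'}(k(t'))$ are orthogonal unless $d=d'$ and $t,t'$ lie in one aligned interval of length $\eta^{-5}d$. Take $d\le d'$ and condition on the entire rank processes of the links with frame length at least $2d$. The first variable then has mean zero. If $d<d'$, the second is determined. If $d=d'$ and the intervals differ, the two variables are conditionally independent by Lemma 1. This proves the claim.

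Split $I$ into $\eta^{-2}$ intervals $J$ of length $\eta^2U$. Since $y-\bar y=\sum_{d<V}\Delta_{e,d}$, the claim and part 3 of Lemma 2 give
$$\mathbb E\Big(\sum_{t\in J}(y-\bar y)\Big)^2\le|J|\,\eta^{-5}\cdot50Vf^2=50\eta^8m^2.$$
Because $y\ge0$ and $0\le\bar y\le\lambda k$, the maximum in (11) is at most
$$\sum_J\Big|\sum_{t\in J}(y-\bar y)\Big|+\eta^2U\lambda k.$$
This has $L^2$ norm at most $C\eta^2m$, so the second term of (11) has mean at most $C\eta^2m^2$.

Each expectation on the right of (10) is thus at most $Cm_e^2(\sqrt{\xi_e}+\eta^2)$. Link $e$ has $H/U_e$ frames, and $c_e=\nu_eU_e/m_e^2$. Dividing (10) by $H$ and using part 2 of Lemma 2, we get
$$\sum_e\nu_e\mathbb E(\hat Q_e/m_e)^2\le C\sum_e\nu_e(\sqrt{\xi_e}+\eta^2)\le C\eta^2.\qquad∎$$

### C. Proof of Theorem 2

**The age of $\pi_O$.** Fix a class of size $M$. Let $k$ be its random activation count, and let $d(i)=\mathbb E\min(i,k)$. Then $d(i)\ge x_{c,1}+\dots+x_{c,i}$, where $x$ solves (5).

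From any starting slot, let $n_h$ be the number of links with no delivery in the next $h$ slots. These links are the oldest. So from state $n$, the count falls by $B\sim\mathrm{Bin}(\min(n,k),\gamma)$. The expected decrease of $\sum_{i\le n}i/d(i)$ is then at least
$$\frac{\mathbb E[nB-B(B-1)/2]}{d(n)}\ge\gamma(1-\gamma/2)\,n.$$
The expected total age of the class at any time is therefore at most
$$\sum_{h\ge0}\mathbb En_h\le\frac1{\gamma(1-\gamma/2)}\sum_{i\le M}\frac i{d(i)}.$$
It remains to show that the value of (5) is at most $(\max_c\kappa(\gamma_c)+C\varepsilon)A^{\mathrm{ave}}(\pi)$, for every policy $\pi$ with finite average age.

**A feasible point from $\pi$.** Pass to a sequence of horizons $H$ along which two families of expected time averages converge. These are the mean age $\bar A_c$ of a link in class $c$, and the frequency $x_{c,i}$ of slots in which at least $i$ links of class $c$ are active. Permutation invariance gives $x\in\mathcal F$.

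Fix a class. Let $u_t$ be its active fraction in slot $t$, and let $g(s)$ be the limiting average of $\mathbb E\min(s,u_t)$. Then $g(i/M)=(x_{c,1}+\dots+x_{c,i})/M$. The average probability that the age exceeds $n$ is at least $1-n\gamma g(1)-o(1)$, so
$$1/(\gamma g(1))\le2\bar A.\tag{12}$$

From a given starting slot, let $\hat s_n$ be the actual fraction of links with no delivery, and let $s_n$ be the fluid sequence driven by the realized $u_t$. Then $\hat s_{n+1}\ge\Phi_u(\hat s_n)+N_n$, where $u$ is the current entry and $N_n$ is the centered channel noise. Each link leaves the count at most once, so the martingale differences $N_n$ have total variance at most $1/M$. Moreover,
$$s_{n+1}-\hat s_{n+1}\le(s_n-\hat s_n)^+-N_n.$$
Thus $s_n-\hat s_n$ is at most twice the largest absolute partial sum of the noise. Doob's inequality gives
$$\mathbb Es_n\le\mathbb E\hat s_n+4/\sqrt M\le\mathbb E\hat s_n+4\varepsilon^3.\tag{13}$$

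Let $p=\lceil1/(\varepsilon g(1))\rceil$ and $n_0=\lceil\bar A/\varepsilon^2\rceil$. We may take $H$ to be a multiple of $p$. Form a profile $u^+$ from $(u_t)_{t<H}$ by replacing every $p$th entry by $1$. Its fluid sequences are no larger than those of $u$, and they satisfy $\sum_{n\ge n_0}s_n\le s_{n_0}p/\gamma$. By (12), $p/\gamma\le4\bar A/\varepsilon$. Using (13) and Markov's inequality at $n_0$,
$$\mathbb E\alpha(u^+)\le\bar A+4\varepsilon^3n_0+(\varepsilon^2+4\varepsilon^3)\frac{4\bar A}{\varepsilon}+o(1)\le(1+C\varepsilon)\bar A.$$

Since $g(s)\ge sg(1)$, we also have $\mathbb Eg_{u^+}\le(1+2\varepsilon)g$ for large $H$. Jensen's inequality and the definition of $\kappa\le2$ give
$$\int_0^1\frac{s\,ds}{\gamma g(s)}\le(1+2\varepsilon)\,\mathbb E\rho(u^+)\le(\kappa(\gamma)+C\varepsilon)\bar A.$$
The term of this class in (5) is $w_cM$ times the right Riemann sum of this integral with mesh $1/M$. The integrand is nondecreasing, so by (12) the sum exceeds the integral by at most $2\bar A/M$. Summing over classes completes the proof. ∎

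### D. Proof of Lemma 5

We reduce from Label Cover. An instance is a biregular bipartite graph $(X,Y)$, with label sets $\Sigma_X,\Sigma_Y$ and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling satisfies an edge if $\pi_{xy}$ sends the label of $x$ to that of $y$.

We use the following consequence of the PCP and parallel repetition theorems [13], [15]. For every $\xi>0$, 3SAT reduces in polynomial time to instances with constant degrees and constant label sets. A satisfiable formula yields an instance in which some labeling satisfies every edge. An unsatisfiable formula yields one in which no labeling satisfies more than a fraction $\xi$ of the edges.

We choose constants $p$, $n_{\max}$, $1/\xi$, and $M\ge M_0$ in this order, each sufficiently large.

**Construction.** Insert $p-1$ zeros after each entry of $u$, to obtain a profile $u'$ of length $T'=pT$. A *star* is a tuple $(y;x_0,\dots,x_{T'-1})$, where each $x_i$ is a neighbor of $y$ and repetitions are allowed. Create one class of $M$ links for each star and each map $z:\Sigma_Y\to\mathbb Z_{T'}$.

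A *mode* is a triple $(i,x,l)$ with $i\in\mathbb Z_{T'}$, $x\in X$, and $l\in\Sigma_X$. It *touches* the stars with $x_i=x$, and their classes. In each touched class it allows any set of at most
$$\big\lfloor M\,u'_{\,i+z(\pi_{xy}(l))}\big\rfloor$$
links, and it allows no other links. A set is feasible if some mode allows it. Each mode touches a constant number of classes, so $\mathcal A$ has polynomial size. Put
$$\tau=p|X|,\qquad \lambda=\frac{\gamma}{\tau T}\sum_{j<T}\frac{\lfloor Mu_j\rfloor}M.$$

**Satisfiable case.** Let $l(\cdot)$ satisfy every edge. Cycle through the stages $i=0,\dots,T'-1$, and in stage $i$ use each mode $(i,x,l(x))$, $x\in X$, once. Every class is touched once in stage $i$, with entry $u'_{i+z(l(y))}$. It therefore sees the entries of $u$ in cyclic order, with period $T\tau$ and spacing at most $(1+1/p)\tau$.

Choosing the allowed number of links at random gives every link the frequency $\lambda/\gamma$. All modes allow the same total number of links, so by convexity this uniform vector solves (1).

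Now choose the oldest links instead. As $M\to\infty$, the expected fraction with no delivery in $n$ consecutive opportunities starting at entry $i$ tends to $s_{i,n}$. Since $u$ has an entry equal to $1$, these fractions decay geometrically in $n$, uniformly in $M$. Summing over the starting and ending slots of all windows shows that the average age is at most $(1+1/p)^2(\alpha(u)+o(1))\tau$. This proves part 1.

**Unsatisfiable case.** First fix any sequence of $h\le a_0\tau$ modes. For a uniformly random star, let $n$ be the number of slots that touch it. Then $\mathbb En=ph/\tau\le pa_0$. Call the star *spoiled* if $n>n_{\max}$, or if two modes that touch it have different indices $i$ but the same projected label.

To bound the probability of the second event, fix $i\ne i'$. Let $\Lambda_i(x)$ be the set of labels $l$ for which $(i,x,l)$ occurs in the sequence. Label each $x$ by a random element of $\Lambda_i(x)$. Label each $y$ by projecting a random element of $\Lambda_{i'}(x')$, for a random neighbor $x'$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $n_{\max}^{-2}$ times the probability that $n\le n_{\max}$ and the indices $i,i'$ share a projected label. Hence the fraction of spoiled stars is at most
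$$pa_0/n_{\max}+T'^2n_{\max}^2\xi\le\varepsilon/3.$$

Fix an unspoiled star and let $z$ be uniform. Each of the entries $v_0,\dots,v_{n-1}$ seen by the class is a uniformly chosen entry of $u'$. Entries with the same projected label coincide, and those with distinct projected labels are independent. Starting from $s_0=\bar s_0=1$, define
$$s_{j+1}=\Phi_{v_j}(s_j),\qquad \bar s_{j+1}=\bar s_j-\frac\gamma p\,g_u(\bar s_j).$$
Convexity of $\Phi_v$ gives $s_{j+1}-\bar s_{j+1}\ge B_j(s_j-\bar s_j)+N_j$, where
$$B_j=1-\gamma\mathbf 1\{v_j>\bar s_j\}\ge0,\qquad N_j=\gamma\big(g_u(\bar s_j)/p-\min(\bar s_j,v_j)\big).$$
It follows that
$$s_n-\bar s_n\ge\sum_{j<n}N_j\prod_{j<j'<n}B_{j'}.$$
Each $N_j$ has mean zero. Both $N_j$ and the product are nonincreasing functions of the independent entries, so they are nonnegatively correlated by Harris's inequality. Thus $\mathbb Es_n\ge\bar s_n$.

The sequence $\bar s_n$ is the Euler scheme for $\sigma_u$ with step $1/p$. Since $\sigma_u$ decreases to zero, for large $p$ we have $\bar s_n\ge\sigma_u(n/p)-\varepsilon/3$ for all $n$. The function $\sigma_u$ is convex. By Jensen's inequality, the mean of $s_n$ over all classes is therefore at least
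$$\sigma_u(h/\tau)-2\varepsilon/3.\tag{14}$$

Finally, consider any policy during $[t-h,t)$, and assign to each slot a mode that allows the activated set. The bound (14) holds for every sequence of modes, so it holds for this adaptively chosen one. In a touched class with entry $v$, the actual fraction $\hat s$ with no delivery moves to at least $\Phi_v(\hat s)$ minus an error whose conditional mean absolute value is at most $1/\sqrt M$. Since $\Phi_v$ is nondecreasing and 1-Lipschitz, these errors at most add. The mean number of touches per class is at most $pa_0$, so the total expected error is at most $pa_0/\sqrt M\le\varepsilon/3$. This proves part 2. ∎
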